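\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\DeclareMathOperator\supp{supp}
\DeclareMathOperator\card{card}
\newcommand{\bk}{\mathbf k}
\newcommand{\bi}{\mathbf i}
\newcommand{\bt}{{\boldsymbol\theta}}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\T}{\mathcal T}
\newcommand{\Rn}{\mathcal R_n}
\newcommand{\hp}{\widehat\pi_n}
\newcommand{\hh}{\widehat h}
\newcommand{\far}{\mathrm{far}}
\newcommand{\near}{\mathrm{near}}

\title{Exact rate exponents of the non-parametric MLE in multivariate mixtures of power series distributions of growing dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For conditionally independent $d$-variate mixtures of power series distributions, Balabdaoui, Besdziek and Wang bounded the Hellinger error of the non-parametric maximum likelihood estimator by $(\log(nd))^{1+d/2}n^{-1/2}$. This exceeds one once $d\ge\log n/\log\log n$. We first replace the squared rate by $\{C(1+\log n/d)\}^d/n$, under fewer assumptions. Up to the value of $C$, this is minimax optimal for Geometric and Negative Binomial mixtures for all $n$ and $d$, and a slightly smaller bound is optimal for Poisson mixtures. Our main result then gives the exact polynomial rate of the estimator in the whole range $d=O(\log n)$. At every mixture $\pi_0$ with $n^{o(1)}$ classes and parameters in a compact interior range, the squared Hellinger risk is
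$n^{o(1)}\sum_{\bk}\min\{\pi_0(\bk),\bar f(\bk)/n\}$, up to an additive $1/n$, where $\bar f$ is the largest likelihood that one component can give to a point. No separation of the classes or lower bound on their weights is needed. For arbitrary mixing distributions with bounded support, we find the critical dimension and the exact worst-case exponent in an interval below it.
\end{abstract}

\section{Introduction}

\subsection{General scope and existing literature}

Vectors of counts are often modeled by assuming that their coordinates are independent given a latent class. The assumption is most useful when there are many coordinates. It is therefore important to know how the accuracy of the fitted mixture depends on the dimension.

We work in the setting of \cite{BBW}. Let $b(\theta)=\sum_{k\ge0}b_k\theta^k$ have positive coefficients and radius of convergence $R\in(0,\infty]$, and put $\T=\{\theta\ge0:b(\theta)<\infty\}$. The associated power series distribution (PSD) has probability mass function (pmf)
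\[
f_\theta(k)=b_k\theta^k/b(\theta),\qquad k\in\N=\{0,1,\dots\}.
\]
The choices $b_k=1/k!$, $b_k=1$ and $b_k=\binom{k+v-1}{k}$ give the Poisson, Geometric and Negative Binomial families. For a distribution $Q$ on $\T^d$, set
\[
f_\bt(\bk)=\prod_{j=1}^df_{\theta_j}(k_j),\qquad \pi_Q=\int f_\bt\,dQ(\bt).
\]
We observe i.i.d.\ vectors $\mathbf X_1,\dots,\mathbf X_n$ with pmf $\pi_0=\pi_{Q_0}$. The non-parametric maximum likelihood estimator (MLE) is $\hp=\pi_{\widehat Q_n}$, where $\widehat Q_n$ is any measurable maximizer of the likelihood over all distributions on $\T^d$; see \cite{BBW} for existence. Its risk is
\[
\Rn(\pi_0)=\E\,h^2(\hp,\pi_0),\qquad h^2(\pi,\pi')=\frac12\sum_\bk\Big(\sqrt{\pi(\bk)}-\sqrt{\pi'(\bk)}\Big)^2 .
\]

Extending their univariate work \cite{BBW1}, Balabdaoui, Besdziek and Wang \cite[Theorem 1]{BBW} proved under four assumptions that
\begin{equation}\label{old}
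h(\hp,\pi_0)=O_\PP\big((\log(nd))^{1+d/2}n^{-1/2}\big).
\end{equation}
Their Remark 1 considers dimensions $d=\lambda\log n$. However, the rate in \eqref{old} is larger than one for $d\ge\log n/\log\log n$, so it does not cover that regime.

More is known in fixed dimension. Jana, Polyanskiy and Wu \cite{JPW} obtained the squared rate $\log n/(n\log\log n)$ for univariate Poisson mixtures with bounded means, matching the lower bound of \cite{PW}, and gave a multivariate extension. Zhang and Volgushev \cite{ZV} proved a parametric rate at finite Gaussian and Poisson mixtures for the MLE restricted to a known compact set, with a constant depending on $d$ and the number of classes. Local bounds for $d=1$ appear in \cite{HMQ}, and multivariate Gaussian mixtures are treated in \cite{SG,WL}. These results do not identify the rate when $d$ is proportional to $\log n$. For kernel density estimators, Biroli and M\'ezard \cite{BM} found in that regime a phase in which a few observations dominate the estimate.

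We show that the rate of the MLE is governed by
\[
\Delta_n(\pi_0)=\sum_{\bk\in\N^d}\min\Big\{\pi_0(\bk),\frac{\bar f(\bk)}n\Big\},\qquad
\bar f(\bk)=\sup_{\bt\in\T^d}f_\bt(\bk)=\prod_{j=1}^d\bar f(k_j).
\]
The envelope $\bar f$ is familiar from universal coding \cite{Sht}. It appears here because an observation attains the likelihood $\bar f(\mathbf X_i)/n$ if it is given a class of its own. Our main result, Theorem \ref{exact}, states that
\[
\Rn(\pi_0)+n^{-1}=n^{o(1)}\Delta_n(\pi_0)
\]
for latent class models with $n^{o(1)}$ classes and $d=O(\log n)$. For $d\sim\lambda\log n$ this gives an explicit exponent at every $\lambda>0$. In particular, the nearly parametric behavior of the MLE is lost for every such $\lambda$, even if there is only one class.

\subsection{Organization of the paper}

Section \ref{rate} first sharpens \eqref{old} for all $n$ and $d$, with a minimax lower bound, and then establishes the exact rate. Section \ref{critical} treats arbitrary mixing distributions near the dimension at which the MLE breaks down. The main arguments are given in the text and the remaining ones in the Appendix.

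\section{Rate of convergence}\label{rate}

\subsection{Assumptions on the mixture model}

The PSD family is fixed, whereas $d$ and $Q_0$ may depend on $n$. Of the four assumptions in \cite{BBW}, we impose the first throughout.

\medskip\noindent\textbf{Assumption (A1).} For a fixed $a\in(0,R)$, we have $\supp Q_0\subseteq[0,a]^d$.

\medskip\noindent
We denote the resulting class of mixtures by $\mathcal M_d$. The next two assumptions are used only for Theorem \ref{exact} and its corollary.

\medskip\noindent\textbf{Assumption (B1).} We have $b(\theta)\to\infty$ as $\theta\to R$ and $\log\bar f(k)=o(k)$ as $k\to\infty$. Moreover, $b_{k-1}\le Akb_k$ for some $A$ and all $k\ge1$.

\medskip\noindent\textbf{Assumption (B2).} For a fixed $\delta>0$, the support of $Q_0$ lies in $[\delta,a]^d$. It can be covered by $n^{o(1)}$ Euclidean balls of radius $o(\sqrt{\log n})$.

\medskip
Assumption (B1) holds for the Poisson family by Stirling's formula. It also holds if $R<\infty$, $b(R)=\infty$ and $b_{k+1}/b_k\to1/R$, since then $\liminf\bar f(k)^{1/k}\ge\theta/R$ for all $\theta<R$. This includes the Geometric and Negative Binomial families. The covering condition in (B2) holds for any $n^{o(1)}$ atoms, whatever their weights and distances. It also holds for supports contained in an affine subspace of dimension $o(\log n)$. The estimator uses neither $a$ nor $\delta$.

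We write $|\bk|=\sum_jk_j$, $\pi[g]=\sum_\bk\pi(\bk)g(\bk)$, $\|g\|^2=\pi_0[g^2]$ and $\hh=h(\hp,\pi_0)$. We also put
\[
\rho=\frac{\bar f}{n\pi_0},\qquad q=\max\{\pi_0,\bar f/n\}.
\]
Thus $\Delta_n=\pi_0[\rho\wedge1]$, and $\Delta_n\ge1/n$ because $\bar f\ge\pi_0$. The true and empirical measures are $\PP$ and $\PP_n$, and $\PP_n^\circ g=n^{-1}\sum_i\epsilon_ig(\mathbf X_i)$ for independent random signs $\epsilon_i$. Positive constants $c,C$ may change from line to line. They depend only on the family, on $a$, and on $\delta$ and the bounds on $d/\log n$ when these are assumed.

\subsection{A bound for all sample sizes and dimensions}

\begin{theorem}\label{uniform}
Let $u=1+(\log n)/d$. Put $\ell(u)=u/\log(1+u)$ for the Poisson family and $\ell(u)=u$ otherwise. For all $n,d\ge1$,
\[
\sup_{\pi_0\in\mathcal M_d}\Rn(\pi_0)\le\frac{(C\ell(u))^d}{n}.
\]
If the family is Poisson, or if $R<\infty$ and $b_{k+1}/b_k\to1/R$, then every estimator $\widetilde\pi_n$ satisfies
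\[
\sup_{\pi_0\in\mathcal M_d}\E\,h^2(\widetilde\pi_n,\pi_0)\ge\frac{(c\ell(u))^d}{n}.
\]
The lower bound remains true if $Q_0$ is restricted to $[a/2,a]^d$.
\end{theorem}

For $d\le\log n$ and up to a factor $C^d$, this divides the square of \eqref{old} by at least $d^d(\log n)^2$. The upper bound uses truncation and a $\chi^2$ statistic, as in \cite{JPW}. We begin with some elementary facts, the first of which is Lindsay's gradient inequality \cite{Lin}.

\begin{lemma}\label{basic}
\begin{enumerate}
\item We have $\PP_n(\pi_Q/\hp)\le1$ for all $Q$. In particular, $\hp(\mathbf X_i)\ge\bar f(\mathbf X_i)/n$ for all $i$.
\item For $\theta\le a$, we have $f_\theta(k)\le b_ka^k/b_0\le Ce^{-ck}\bar f(k)\le Ce^{-ck}$.
\item Let $K\ge1$ and $\eta\in(0,1)$. Then $\T$ splits into at most $5K/\eta$ intervals on each of which the oscillations of $\theta\mapsto f_\theta(k)$, $k\le K$, sum to at most $\eta$. Every subset of $\{f_\bt:\bt\in\T^d\}$ has an $\eta$-net of size at most $(5Kd/\eta)^d$ for the supremum norm on $\{|\bk|\le K\}$.
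\end{enumerate}
\end{lemma}

\begin{proof}
For 1, differentiate the log-likelihood of $(1-t)\hp+t\pi_Q$ at $t=0$. Then take $Q$ to be a point mass and keep one term of the sum. For 2, use $\bar f\ge f_{a'}$ with $a'\in(a,R)$.

For 3, the derivative of $\log f_\theta(k)$ in $\log\theta$ is $k-\mu(\theta)$, where the mean $\mu(\theta)$ is increasing. Hence $\theta\mapsto f_\theta(k)$ is continuous and unimodal, with variation at most $2$. Cut $\T$ where the accumulated variation of the functions with $k\le K$ reaches a multiple of $\eta$. For the net, use products of such intervals with $\eta/d$ in place of $\eta$.
\end{proof}

We use a truncated form of van de Geer's basic inequality \cite[Lemma 4.5]{vdG}. Let
\[
\phi(r)=\min\Big\{\frac{2(r-1)}{r+1},1\Big\},\qquad r\ge0.
\]
This function is non-decreasing, $4$-Lipschitz, takes values in $[-2,1]$ and is constant on $[3,\infty)$. Since $\phi(r)\ge1-1/r$, Lemma \ref{basic} gives the first of the inequalities
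\begin{equation}\label{phi}
\PP_n\phi(\hp/\pi_0)\ge0,\qquad \PP\phi(\pi/\pi_0)\le-2h^2(\pi,\pi_0),\qquad\|\phi(\pi/\pi_0)\|\le4h(\pi,\pi_0).
\end{equation}
For the other two, let $S=\sum(\pi-\pi_0)^2/(\pi+\pi_0)$. Then $2h^2\le S\le4h^2$, $\PP\phi(\pi/\pi_0)\le-S$ and $\|\phi(\pi/\pi_0)\|^2\le4S$.

\begin{proof}[Proof of the upper bound in Theorem \ref{uniform}]
Let $G=\{\pi_0\ge1/n\}$ and $\chi^2=\sum_{\bk\in G}(\PP_n\{\bk\}-\pi_0(\bk))^2/\pi_0(\bk)$. By \eqref{phi} and the Cauchy--Schwarz inequality,
\[
2\hh^2\le4\hh\chi+2(\PP_n+\PP)(G^c).
\]
Now $4\hh\chi\le\hh^2+4\chi^2$ and $\E\chi^2\le\card(G)/n$. Since $n^{1/u}\le e^d$, we obtain
\[
\Rn(\pi_0)\le4\sum_\bk\min\{\pi_0(\bk),1/n\}\le\frac{4e^d}n\sum_\bk\pi_0(\bk)^{1/u}\le\frac{4e^d}n\Big(\sum_{k\ge0}(b_ka^k/b_0)^{1/u}\Big)^d .
\]
The last series is at most $Cu$ by Lemma \ref{basic}. In the Poisson case $a^k/k!\le e^{a(1+u)}(1+u)^{-k}$, so it is at most $Cu/\log(1+u)$.
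\end{proof}

The lower bound is proved in the Appendix.

\subsection{The exact rate of the non-parametric MLE}

When $d$ is proportional to $\log n$, a factor $C^d$ is a power of $n$. The next theorem has no such loss.

\begin{theorem}\label{exact}
Assume (B1) and (B2), and let $d=O(\log n)$. Then
\[
\Rn(\pi_0)+\frac1n=n^{o(1)}\,\Delta_n(\pi_0).
\]
\end{theorem}

For a univariate pmf $p\in\mathcal M_1$ and $s\in[0,1)$, define
\[
\Lambda_p(s)=\log\sum_kp(k)^{1-s}\bar f(k)^s,
\]
and write $\Lambda_\theta$ when $p=f_\theta$. The following consequence is derived in the Appendix.

\begin{corollary}\label{formula}
Assume (B1), and let $d/\log n$ stay bounded away from $0$ and $\infty$. If $Q_0$ has $m=n^{o(1)}$ atoms $\bt_l\in[\delta,a]^d$ with weights $w_l$, then
\[
\log\Rn(\pi_0)=\max_{l\le m}\ \min_{0\le s<1}\Big\{(1-s)\log w_l-s\log n+\sum_{j=1}^d\Lambda_{\theta_{lj}}(s)\Big\}+o(\log n).
\]
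Moreover, $\Rn(\pi_0)\ge n^{-1+c}$ for large $n$.
\end{corollary}

\begin{rem}
Suppose that the coordinates are i.i.d.\ Poisson with mean one and $d\sim\lambda\log n$. Then $\Rn=n^{-\alpha(\lambda)+o(1)}$, where
\[
\alpha(\lambda)=\max_{0\le s<1}\Big\{s-\lambda\log\sum_{k\ge0}\frac{e^{-1}}{k!}\big(k^ke^{1-k}\big)^s\Big\}.
\]
Numerically, $\alpha(1)\approx0.17$, and $\alpha$ vanishes from $\lambda\approx1.744$ on. In contrast, fitting one Poisson component by the sample means has risk at most $d/(2n)$.
\end{rem}

\begin{rem}
The covering condition in (B2) cannot be dropped. For the Poisson family $\bar f(k)\le(1+k)^{-1/2}$. For $u\ge2$, the inequality $x\wedge y\le x^{1/u}y^{1-1/u}$ therefore gives $\Delta_n\le(Cu^{3/4})^d/n$ on all of $\mathcal M_d$. If $d/\log n$ tends to a small positive constant, this is polynomially smaller than the lower bound in Theorem \ref{uniform}.
\end{rem}

The proof of Theorem \ref{exact} has two main steps. First, we bound the random fluctuation of the score of every component $f_\bt$ by $f_\bt[g]$, for one function $g$ with $\|g\|^2\le\Delta_n$. Second, we show that the components outside a set of low complexity cannot be canceled by the rest of the mixture. Their total contribution is then controlled by the Hellinger distance.

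We need three standard tools. Let $\mathcal F$ be a class of functions with $\|F\|_\infty\le B$ and $\|F\|\le\sigma$, and put $Z=\sup_{\mathcal F}|(\PP_n-\PP)F|$ and $Z^\circ=\sup_{\mathcal F}|\PP_n^\circ F|$.
\begin{itemize}
\item[(T1)] Suppose that $\mathcal F$ has an $\eta$-net for the supremum norm of size at most $e^H$, where $H\ge1$. Then $Z$ and $Z^\circ$ are at most $C(\sigma\sqrt{H/n}+BH/n+\eta)$, both in expectation and with probability at least $1-e^{-H}$. This is Bernstein's inequality with a union bound.
\item[(T2)] If $\psi$ is $4$-Lipschitz and $\psi(0)=0$, then $\E\sup_{\mathcal F}|(\PP_n-\PP)\psi(F)|\le16\,\E Z^\circ$. This follows from symmetrization and contraction \cite[Theorem 4.12]{LT}.
\item[(T3)] With probability at least $1-e^{-z}$, we have $Z\le2\E Z+C(\sigma\sqrt{z/n}+Bz/n)$; see \cite{Bou}.
\end{itemize}

For the rest of this section, the assumptions of Theorem \ref{exact} hold. Let $N=\lceil D\log n\rceil$. By Lemma \ref{basic} and Chernoff's bound, we can fix $D\ge4$ so that $d\le N$ and $f_\bt(|\bk|>N)\le n^{-4}$ for all $\bt\in[0,a]^d$. Put
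\[
\mathcal S=\{|\bk|\le N\},\qquad\mathcal S'=\{|\bk|\le2N\},\qquad E=\{\bk\in\mathcal S:\pi_0(\bk)\ge e^{-3N}\}.
\]
Then $\card\mathcal S\le4^N$, $\card\mathcal S'\le8^N$ and $\pi_0(E^c)\le2n^{-4}$. Fix $\varepsilon\in(0,1)$ and set $L=e^{\varepsilon N}$. All claims below hold for $n$ large enough, depending on $\varepsilon$.

\begin{lemma}\label{lowrank}
Fix $t>0$ and let $\varphi(\bt)=(\arctan t\theta_j)_{j\le d}$. Suppose that $\Theta_n\subseteq\T^d$ is covered by $n^{o(1)}$ sets of the form $\{\bt:\|\varphi(\bt)-\varphi(\mathbf c)\|_2^2\le r_n\}$, where $\mathbf c\in\T^d$ and $r_n=o(N)$. Then there is a linear space $V$ of dimension at most $L$ such that every $f_\bt$, $\bt\in\Theta_n$, is within $e^{-5N}$ of $V$, uniformly on $\mathcal S$.
\end{lemma}

\begin{proof}
Let $|\xi|_*=\sup_ke^{-k}|\xi(k)|$. By (B1), $f_\theta(k)\to0$ as $\theta\to R$ for every $k$. Hence $f_\theta$ is a bounded, uniformly continuous function of $\arctan t\theta$ for this norm. Consider a covering set with center $\mathbf c$, and put $\xi_j=f_{\theta_j}-f_{c_j}$. For every $\zeta>0$ we get $\sum_j|\xi_j|_*\le\zeta d+C_\zeta r_n$. Thus $\sum_j|\xi_j|_*=o(N)$, uniformly over the covering sets.

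Expand
\[
f_\bt(\bk)=\sum_{J\subseteq\{1,\dots,d\}}\ \prod_{j\in J}\xi_j(k_j)\prod_{j\notin J}f_{c_j}(k_j).
\]
On $\mathcal S$, the terms with $|J|\le\eta N$ are spanned by the functions $\I_{\{\bk_J=\mathbf y\}}\prod_{j\notin J}f_{c_j}(k_j)$ with $|\mathbf y|\le N$. There are at most $\sum_{s\le\eta N}\binom Ns\binom{N+s}s\le L^{1/2}$ of these, if $\eta=\eta(\varepsilon)$ is small. With $z=e^{7/\eta}$, the other terms sum in absolute value to at most
\[
e^Nz^{-\eta N}\prod_j(1+z|\xi_j|_*)\le e^{-6N+o(N)}.
\]
Take for $V$ the sum of these spans over all centers.
\end{proof}

\noindent\emph{Reduction to finitely many atoms.} Apply Lemma \ref{lowrank} to $\supp Q_0$ with $t=1$. Since $\varepsilon$ is arbitrary, $V$ can be chosen of dimension $n^{o(1)}$. Carath\'eodory's theorem, applied to the truncated expansions, gives a distribution $Q_0'$ on $\supp Q_0$ with $n^{o(1)}$ atoms and $|\pi_{Q_0'}-\pi_0|\le2e^{-5N}$ on $\mathcal S$. The two mixtures are then at $\ell_1$-distance $O(n^{-4})$, so their values of $\Rn$ and $\Delta_n$ differ by $O(n^{-2})$. From now on we may therefore assume that $Q_0$ has atoms $\bt_1,\dots,\bt_m$ with $\log m=o(N)$.

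For $\tau\in(0,1]$, define
\[
g_\tau=(\sqrt\rho\wedge\tau)\,\I_{\mathcal S'},\qquad\text{so that}\quad\|g_\tau\|^2\le\Delta_n .
\]
The next lemma adapts the change of measure behind Cram\'er's lower bound. It is essential that it holds on the whole parameter space.

\begin{lemma}\label{tilt}
For all $\tau\in(0,1]$, $\bt\in\T^d$ and $\bk\in\mathcal S$,
\[
g_\tau(\bk)\frac{f_\bt(\bk)}{\bar f(\bk)}\le L\,f_\bt[g_\tau].
\]
\end{lemma}

\begin{proof}
We may assume that $f_\bt(\bk)>0$. By (B1), $\mu(\theta)\to\infty$ as $\theta\to R$. For each $k\ge1$ there is thus $\vartheta_k\in(0,R)$ with $\mu(\vartheta_k)=k$, and $\bar f(k)=f_{\vartheta_k}(k)$. Choose $M=M(\varepsilon)$ such that $\bar f(k)\ge e^{-\varepsilon k/4}$ for $k>M$, and put $J=\{j:1\le k_j\le M\}$.

Let $\mathbf Y$ have independent coordinates, with $Y_j\sim f_{\vartheta_{k_j}}$ for $j\in J$ and $Y_j=k_j$ otherwise. Denote its pmf by $\nu$. Since $\bar f(0)=1$, the number $\beta=\prod_{j\notin J}\bar f(k_j)$ is at least $L^{-1/4}$. We have $\bar f(\bk)=\beta\nu(\bk)$, $\bar f(\mathbf Y)\ge\beta\nu(\mathbf Y)$ and
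\[
\frac{f_\bt(\mathbf Y)}{\nu(\mathbf Y)}=e^{Z_\bt}\frac{f_\bt(\bk)}{\nu(\bk)},\qquad Z_\bt=\sum_{j\in J}(Y_j-k_j)\log\frac{\theta_j}{\vartheta_{k_j}}.
\]

The summands of $Z_\bt$ are multiples of centered variables from a list of $M$ distributions. Hence $\E Z_\bt^4\le C_M(\E Z_\bt^2)^2$, whatever $\bt$ is. Unless $Z_\bt=0$, the Cauchy--Schwarz and H\"older inequalities give
\[
P(Z_\bt\ge0)\ge\frac{(\E|Z_\bt|)^2}{4\E Z_\bt^2}\ge\frac{(\E Z_\bt^2)^2}{4\E Z_\bt^4}.
\]
In all cases, $P(Z_\bt\ge0)\ge c_M>0$.

For the atoms $\bt_l\in[\delta,a]^d$, the coefficients of $Z_{\bt_l}$ are bounded. Since $\log m=o(N)$, Bernstein's inequality shows that $\max_lZ_{\bt_l}\le\varepsilon N$ and $\mathbf Y\in\mathcal S'$ with probability tending to one, uniformly in $\bk$. On this event $\pi_0(\mathbf Y)/\nu(\mathbf Y)\le L\pi_0(\bk)/\nu(\bk)$. Thus $\rho(\mathbf Y)\ge\rho(\bk)/L$ and $g_\tau(\mathbf Y)\ge L^{-1/2}g_\tau(\bk)$. It follows that
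\[
f_\bt[g_\tau]\ge\E\Big[g_\tau(\mathbf Y)\frac{f_\bt(\mathbf Y)}{\nu(\mathbf Y)}\Big]\ge\frac{c_M}2L^{-3/4}g_\tau(\bk)\frac{f_\bt(\bk)}{\bar f(\bk)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{noise}
Let $\mathcal A\subseteq E$ be a deterministic set on which $\rho\wedge1\le\tau^2$, and put
\[
F_\bt=\frac{f_\bt\,\I_{\mathcal A}/q}{f_\bt[g_\tau]+n^{-2}},\qquad\bt\in\T^d .
\]
Then $\E\sup_\bt|\PP_n^\circ F_\bt|\le L^2$. Also, $\sup_\bt|(\PP_n-\PP)F_\bt|\le L^2$ with probability at least $1-n^{-2}$.
\end{lemma}

\begin{proof}
On $\mathcal A$ we have $1/q=ng_\tau^2/\bar f$. Lemma \ref{tilt} therefore gives $F_\bt\le nLg_\tau\le nL$. Since $\pi_0\le q$, it also gives $\|F_\bt\|^2\le nL\,\pi_0[g_\tau F_\bt]\le nL$. For the supremum norms, $F_\bt$ is an $e^{CN}$-Lipschitz function of the restriction of $f_\bt$ to $\mathcal S'$. By Lemma \ref{basic}, we can apply (T1) with $\eta=1$ and $H=CN^2$. The resulting bound is $CLN^2\le L^2$.
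\end{proof}

We turn to the second step. Non-negative polynomials that vanish at the true atoms are a classical device in the method of moments; see \cite{Lin89,WY}. Here we construct one that handles $n^{o(1)}$ atoms while having degree at most two in each coordinate, and use it to multiply the mean of an arbitrary test function.

\begin{lemma}\label{cancel}
There is a deterministic Borel set $\mathcal N\subseteq\T^d$ with the following properties. For a mixing distribution $Q$, write $h=h(\pi_Q,\pi_0)$ and
\[
\pi_Q^\near=\int_{\mathcal N}f_\bt\,dQ,\qquad\pi_Q^\far=\pi_Q-\pi_Q^\near,\qquad v_Q=\Big(\frac{\pi_Q^\near}{\pi_0}\wedge3-1\Big)\I_E .
\]
\begin{enumerate}
\item For all $Q$ and all $g\ge0$ supported on $\mathcal S'$, we have $\pi_Q^\far[g]\le L(h\|g\|+h^2\|g\|_\infty)$.
\item For all $Q$, we have $\|v_Q\|\le10Lh$.
\item The class of all $v_Q$ has a $1/n$-net of size at most $e^{CLN}$ for the supremum norm.
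\end{enumerate}
\end{lemma}

\begin{proof}
Let $t=t(\varepsilon)>0$ be chosen below, and put $\Phi(\bt)=\bigotimes_{j=1}^d(1,t\theta_j)\in\mathbb R^{2^d}$. Let $\Pi$ be the orthogonal projection onto the span of $\Phi(\bt_1),\dots,\Phi(\bt_m)$. Define
\[
\omega(\bt)=\|(I-\Pi)\Phi(\bt)\|_2^2,\qquad\mathcal N=\{\bt:\omega(\bt)\le\|\Phi(\bt)\|_2^2/2\}.
\]
Then $\omega\ge0$ vanishes at the atoms and exceeds $1/2$ outside $\mathcal N$. The entries of $I-\Pi$ are bounded by one, so
\[
\omega(\bt)=\sum_{\bi\in\{0,1,2\}^d}\omega_\bi\bt^\bi,\qquad|\omega_\bi|\le(2t)^{|\bi|}.
\]

\emph{Property 1.} Write $b_\bk=\prod_jb_{k_j}$. Define $S_\bi g(\bk+\bi)=g(\bk)b_\bk/b_{\bk+\bi}$, with $S_\bi g=0$ outside $\bi+\N^d$. Then $f_\bt[S_\bi g]=\bt^\bi f_\bt[g]$. Choose $A_\varepsilon\ge a\vee1$ such that $A(k+2)\le A_\varepsilon e^{\varepsilon k/16}$ for all $k$. For $\bk\in\mathcal S'$, Assumptions (B1) and (A1) give
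\[
\frac{b_\bk}{b_{\bk+\bi}}\le A_\varepsilon^{|\bi|}L^{1/4},\qquad\frac{b_\bk}{b_{\bk+\bi}}\,\pi_0(\bk+\bi)\le a^{|\bi|}\pi_0(\bk).
\]
Hence $S_\bi$ increases both $\|g\|$ and $\|g\|_\infty$ by at most the factor $A_\varepsilon^{|\bi|}L^{1/4}$. For $\widetilde g=\sum_\bi\omega_\bi S_\bi g$, the corresponding factor is at most
\[
L^{1/4}(1+2tA_\varepsilon+4t^2A_\varepsilon^2)^d\le L^{1/2},
\]
provided that $t$ is small enough. This fixes $t$.

Since $f_\bt[\widetilde g]=\omega(\bt)f_\bt[g]$, we have $\pi_0[\widetilde g]=0$ and $\pi_Q[\widetilde g]\ge\pi_Q^\far[g]/2$. The identity $\pi_Q-\pi_0=2\sqrt{\pi_0}(\sqrt{\pi_Q}-\sqrt{\pi_0})+(\sqrt{\pi_Q}-\sqrt{\pi_0})^2$ now yields
\[
\tfrac12\pi_Q^\far[g]\le2\sqrt2\,h\|\widetilde g\|+2h^2\|\widetilde g\|_\infty,
\]
which proves the claim.

\emph{Property 2.} Take $g=(\pi_Q^\far/\pi_0\wedge1)\I_E$. Then $\|g\|^2\le\pi_Q^\far[g]\le L(h\|g\|+h^2)$, so $\|g\|\le2Lh$. Moreover,
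\[
|v_Q|\le|(\pi_Q/\pi_0)\wedge3-1|+3g\le(1+\sqrt3)\,\big|\sqrt{\pi_Q/\pi_0}-1\big|+3g .
\]
Thus $\|v_Q\|\le4h+6Lh$.

\emph{Property 3.} The unit vectors $e_\bt=\Phi(\bt)/\|\Phi(\bt)\|_2$ satisfy
\[
0<\langle e_\bt,e_{\bt'}\rangle=\prod_j\cos\big(\varphi_j(\bt)-\varphi_j(\bt')\big)\le\exp\big(-\|\varphi(\bt)-\varphi(\bt')\|_2^2/2\big).
\]
Suppose that $4m$ points of $\mathcal N$ had pairwise inner products at most $1/(4m)$. Their Gram matrix would have operator norm less than $2$. As $\Pi$ has rank at most $m$, the sum of $\|\Pi e_\bt\|_2^2$ over these points would be less than $2m$. This is impossible, since each term is at least $1/2$.

A maximal such collection therefore has fewer than $4m$ points, and it provides a covering of $\mathcal N$ as in Lemma \ref{lowrank}, with $r_n=2\log(4m)$. By convexity, every $\pi_Q^\near$ is within $e^{-5N}$ of $V$ on $\mathcal S$, and it is bounded by one. A volume argument gives a $4e^{-5N}$-net of these functions of size at most $(Ce^{5N})^L$. It remains to use $\pi_0\ge e^{-3N}$ on $E$.
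\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
We show that $\Rn\le CL^8\Delta_n$ and $\Delta_n\le CL^8(\Rn+1/n)$. This suffices because $\varepsilon$ is arbitrary and $\Delta_n\ge1/n$.

\emph{Upper bound.} Let $\tau=L^{-4}$ and $G=\{\bk\in E:\rho(\bk)\le\tau^2\}$. Then $q=\pi_0$ on $G$, and $\pi_0(G^c)\le2L^8\Delta_n$ by Markov's inequality. For $x\ge x_0:=L^4\sqrt{\Delta_n}$, put
\[
Z(x)=\sup_{Q:\,h(\pi_Q,\pi_0)\le x}\big|(\PP_n-\PP)\big(\phi(\pi_Q/\pi_0)\I_G\big)\big|.
\]
Since $\phi(1)=0$ and $\phi$ is constant on $[3,\infty)$,
\[
\phi(\pi_Q/\pi_0)\I_G=\phi\big(1+v_Q\I_G+\pi_Q^\far\I_G/\pi_0\big).
\]
We bound the two variable terms separately, with suprema over the same set of $Q$. By (T1) and properties 2 and 3 of Lemma \ref{cancel},
\[
\E\sup_Q|\PP_n^\circ(v_Q\I_G)|\le C\Big(Lx\sqrt{LN/n}+LN/n\Big)\le Cx^2/L .
\]
Integrating the bound of Lemma \ref{noise} over $\mathcal N^c$ and using property 1 of Lemma \ref{cancel}, we get
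\[
\E\sup_Q|\PP_n^\circ(\pi_Q^\far\I_G/\pi_0)|\le L^2\sup_Q\big(\pi_Q^\far[g_\tau]+n^{-2}\big)\le L^3\big(x\sqrt{\Delta_n}+\tau x^2\big)+\frac{L^2}{n^2}\le\frac{3x^2}L .
\]
Hence $\E Z(x)\le Cx^2/L$ by (T2).

Apply (T3) to $Z(2x)$ with $B=2$, $\sigma=8x$ and $z=N$. Since $nx^2\ge L^8$, we have $Z(2x)\le x^2$ with probability at least $1-e^{-N}$. With probability at least $1-1/n$, this holds for all $x=2^jx_0\le1$, $j\in\N$. On that event, either $\hh\le x_0$, or $x<\hh\le2x$ for one such $x$. In the second case \eqref{phi} gives $2\hh^2\le\hh^2+2(\PP_n+\PP)(G^c)$. Therefore
\[
\Rn\le x_0^2+4\pi_0(G^c)+1/n\le10L^8\Delta_n .
\]

\emph{Lower bound.} We first show that
\begin{equation}\label{shift}
\Delta_n\le L\,\pi_0(\rho>6).
\end{equation}
By Lemma \ref{basic}, $\rho(\bk)\ge ce^{ck_1}/n$. Given $\bk$ with $\rho(\bk)\le6$, increase its first coordinate until reaching the first point $\bk'$ with $\rho(\bk')>6$. Then $k_1'\le CN$. Let $\bk''$ be the point just before $\bk'$. By (B1) and (B2),
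\[
\pi_0(\bk')\ge\frac{\delta}{Ak_1'}\,\pi_0(\bk'')\ge\frac{\delta}{Ak_1'}\,\frac{\bar f(\bk'')}{6n}\ge e^{-o(N)}\frac{\bar f(\bk)}n .
\]
Each $\bk'$ arises from at most $CN$ points $\bk$. Summing over $\bk$ proves \eqref{shift}.

Now let $\mathcal B=\{\bk\in E:\rho(\bk)>6\}$ and $\widehat v=v_{\widehat Q_n}$. At an observation in $\mathcal B$, Lemma \ref{basic} gives $\hp\ge q>6\pi_0$. Hence either $\hp^\far\ge q/2$ or $\widehat v=2$ there, and
\[
\PP_n(\mathcal B)\le2\PP_n(\hp^\far\I_{\mathcal B}/q)+\tfrac14\PP_n\widehat v^2 .
\]
We have $\PP(\hp^\far\I_{\mathcal B}/q)\le\hp^\far[g_1]$. By Lemma \ref{noise} with $\tau=1$, the first term is thus at most $2(1+L^2)(\hp^\far[g_1]+n^{-2})$ with probability at least $1-n^{-2}$. Bernstein's inequality on the net of Lemma \ref{cancel} shows that, with the same probability, $\PP_nv_Q^2\le2\|v_Q\|^2+CLN/n$ for all $Q$. On both events, properties 1 and 2 of that lemma yield
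\[
\PP_n(\mathcal B)\le CL^3\big(\hh\sqrt{\Delta_n}+\hh^2+1/n\big).
\]
Taking expectations and using \eqref{shift}, we find
\[
\Delta_n\le CL^4\big(\sqrt{\Rn\Delta_n}+\Rn+1/n\big).
\]
This implies $\Delta_n\le CL^8(\Rn+1/n)$.
\end{proof}

\section{Arbitrary mixing distributions: the rate near the critical dimension}\label{critical}

We now assume only (A1). Thus the PSD family is arbitrary, and $Q_0$ may fill the whole cube. Up to an exponentially small remainder, the risk is bounded above and below by tail probabilities of $\rho$.

\begin{theorem}\label{general}
For every $\lambda>0$ there are $c,C,K>0$ such that, for $d\le\lambda\log n$ and all $\pi_0\in\mathcal M_d$,
\[
\tfrac14\,\pi_0(\rho>6)-Ce^{-cd}\le\Rn(\pi_0)\le3\,\pi_0(\rho>1/K)+Ce^{-cd}.
\]
Moreover, $1-\Rn(\pi_0)\le\{\pi_0(\rho\le y)+1/y\}^{1/2}+Ce^{-cd}$ for all $y\ge1$.
\end{theorem}

The worst case is described by two univariate quantities,
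\[
\Gamma=\max_{p\in\mathcal M_1}\sum_kp(k)\log\frac{\bar f(k)}{p(k)}\in(0,\infty),\qquad\Lambda(s)=\max_{p\in\mathcal M_1}\Lambda_p(s).
\]

\begin{corollary}\label{worst}
Let $d=d(n)$ be any sequence, and put $\Rn^*=\sup_{\pi_0\in\mathcal M_d}\Rn(\pi_0)$.
\begin{enumerate}
\item We have $\Rn^*\to0$ if and only if $(\log n-\Gamma d)/\sqrt d\to\infty$. If this ratio tends to $-\infty$, then $\Rn^*\to1$.
\item There is $\lambda_0<1/\Gamma$ such that, whenever $d/\log n\to\lambda\in(\lambda_0,1/\Gamma)$,
\[
\Rn^*=n^{-\alpha^*(\lambda)+o(1)},\qquad\alpha^*(\lambda)=\max_{0\le s\le1/2}\{s-\lambda\Lambda(s)\}>0 .
\]
\end{enumerate}
\end{corollary}

The proof of Theorem \ref{general} rests on a dichotomy: a component is either too flat to fit a single observation, or almost singular to $\pi_0$. The next lemma makes this precise. It is proved in the Appendix, as is Corollary \ref{worst}.

\begin{lemma}\label{split}
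For $d\le\lambda\log n$ and $\pi_0\in\mathcal M_d$, there are a set $E\subseteq\N^d$ and a Borel set $\Theta_1\subseteq\T^d$ such that the following hold.
\begin{enumerate}
\item We have $\pi_0(E^c)\le Ce^{-cd}$. On $E$, we have $|\bk|\le Cd$ and $\pi_0\ge e^{-Cd}$.
\item If $\bt\in\Theta_1$, then $f_\bt/q\le ne^{-cd}$ on $E$.
\item There are at most $e^{Cd}$ functions $U$ with $0\le U\le\bar f$ and $\sum_{\bk\in E}U(\bk)\le e^{-cd}$, such that every $f_\bt$ with $\bt\notin\Theta_1$ lies below one of them.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{general}]
Write $\hp=\pi_1+\pi_2$ for the contributions of $\Theta_1$ and its complement, and let $w=\widehat Q_n(\Theta_1^c)$. Property 3 gives $\hp(E)\le1-w+e^{-cd}$. By the Cauchy--Schwarz inequality on $E$ and on $E^c$,
\begin{equation}\label{mass}
1-\hh^2\le\sqrt{1-w}+Ce^{-cd},\qquad\text{and hence}\qquad w\le2\hh^2+Ce^{-cd}.
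\end{equation}
For a fixed $\mathcal A\subseteq E$, the functions $F=f_\bt\I_{\mathcal A}/q$ with $\bt\in\Theta_1$ satisfy $0\le F\le ne^{-cd}$ and $\PP F\le1$. By Lemma \ref{basic}, they have an $e^{-d}$-net of size $e^{Cd^2}$. Thus (T1), with $B=\sigma^2=ne^{-cd}$, gives
\begin{equation}\label{flat}
\E\sup_F|(\PP_n-\PP)F|+\E\sup_F|\PP_n^\circ F|\le Ce^{-cd}.
\end{equation}
The same bound holds for mixtures of these functions with total weight at most one.

\emph{Lower bounds.} Let $\mathcal B=E\cap\{\rho>y\}$ with $y\ge1$. By Lemma \ref{basic}, $\PP_n(\pi_2/\hp)\le w$, and $\hp\ge q$ at the observations in $\mathcal B$. Hence $w\ge\PP_n(\mathcal B)-\PP_n(\pi_1\I_{\mathcal B}/q)$. By \eqref{flat},
\[
\E w\ge\pi_0(\mathcal B)-\E\,\hp(\mathcal B)/y-Ce^{-cd}.
\]
The last assertion of the theorem follows from $\hp(\mathcal B)\le1$, \eqref{mass} and Jensen's inequality. Alternatively, take $y=6$ and use $\hp(\mathcal B)\le2\pi_0(\mathcal B)+4\hh^2$. Together with \eqref{mass}, this gives $\frac83\Rn\ge\frac23\pi_0(\mathcal B)-Ce^{-cd}$, which is the first lower bound.

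\emph{Upper bound.} Let $G=E\cap\{\rho\le1/K\}$ with $K\ge1$. For each $U$ of Lemma \ref{split}, the variables $K(U\I_G/\pi_0)(\mathbf X_i)/n$ lie in $[0,1]$, and their sum has mean at most $Ke^{-cd}$. By Chernoff's bound, the sum exceeds $K/8$ with probability at most $(8e^{1-cd})^{K/8}$. For a sufficiently large constant $K$, a union bound shows that
\[
\PP_n(\pi_2\I_G/\pi_0)\le w/8
\]
with probability at least $1-Ce^{-d}$.

Let $Z=|(\PP_n-\PP)(\phi(\pi_1/\pi_0)\I_G)|$. The function inside equals $\{\phi(\pi_1\I_G/q)+2\}-2\I_G$. Hence (T2) and \eqref{flat} give $\E Z\le Ce^{-cd}+n^{-1/2}\le Ce^{-cd}$. On the event above, \eqref{phi} and the properties of $\phi$ yield
\[
0\le\PP_n\big(\phi(\pi_1/\pi_0)\I_G\big)+\frac w2+\PP_n(G^c)\le-2\hh^2+2\pi_0(G^c)+Z+\frac w2+\PP_n(G^c).
\]
Insert \eqref{mass} and take expectations.
\end{proof}

\section{Conclusions}

The MLE is nearly parametric, in the sense that its risk is at most $n^{-1+o(1)}$, whenever $d=o(\log n)$. If $d$ is proportional to $\log n$, it loses a power of $n$. We have determined this power for every value of $d/\log n$ at mixtures with $n^{o(1)}$ classes under (B1) and (B2), and in the worst case over $\mathcal M_d$ on an interval ending at the critical value $1/\Gamma$. The worst-case exponent for smaller values of $d/\log n$ remains open. There, Theorem \ref{uniform} determines the risk only up to a factor $C^d$.

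\appendix
\section*{Appendix}

\begin{proof}[Proof of the lower bound in Theorem \ref{uniform}]
We use Assouad's method with orthogonal perturbations of the mixing distribution, as \cite{PW} did for univariate mixtures. Write $\theta=at$ with $t\in[1/2,1]$. Let $\nu$ have density proportional to $b(at)$ on this interval, and put $p=\int f_{at}\,d\nu$. Then $p(k)\ge cb_k(a/2)^k$. For a polynomial $\psi$,
\[
\int f_{at}(k)\psi(t)\,d\nu(t)=p(k)\,T\psi(k),\qquad T\psi(k)=\frac{\int_{1/2}^1t^k\psi(t)\,dt}{\int_{1/2}^1t^k\,dt}.
\]

Let $\psi=\sum_{k\le m}c_kt^k$ with $m\ge1$, and put $S=\sum|c_k|$. The coefficients of the Legendre polynomials of $[1/2,1]$ grow at most geometrically with the degree. Expanding $\psi$ in these polynomials gives
\[
S^2\le C^m\int_{1/2}^1\psi^2\,dt\le C^mS\max_{k\le m}|T\psi(k)|.
\]
Hence $\|\psi\|_\infty\le A_m\|T\psi\|_{L_2(p)}$ with $A_m=C^m/\min_{k\le m}\sqrt{p(k)}$. We can thus choose polynomials $\psi_1,\dots,\psi_m$, bounded by $A_m$, such that $1,T\psi_1,\dots,T\psi_m$ are orthonormal in $L_2(p)$. In particular, $\int\psi_i\,d\nu=0$.

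Put $\kappa=\frac12\min\{n^{-1/2},(mA_m)^{-d}\}$. For signs $\sigma=(\sigma_\bi)$ indexed by $\{1,\dots,m\}^d$, let $\pi_\sigma$ be the mixture with mixing density
\[
1+\kappa\sum_\bi\sigma_\bi\prod_{j=1}^d\psi_{i_j}(t_j)\in[1/2,3/2]
\]
with respect to $\nu^{\otimes d}$. If $\sigma$ and $\sigma'$ differ in $r$ places, orthonormality gives $\kappa^2r/3\le h^2(\pi_\sigma,\pi_{\sigma'})\le\kappa^2r$. For $r=1$, the laws of the samples are therefore at total variation distance at most $\sqrt{2n}\,\kappa\le2^{-1/2}$.

By Assouad's lemma \cite[Theorem 2.12]{Tsy}, every estimator of $\sigma$ has worst-case expected Hamming error at least $m^d(1-2^{-1/2})/2$. Applying this to the $\pi_\sigma$ nearest to $\widetilde\pi_n$ shows that the worst-case risk is at least $\kappa^2m^d/100$.

We have $\log(mA_m)\le Cm$ when $b_{k+1}/b_k\to1/R>0$, and $\log(mA_m)\le Cm\log(1+m)$ in the Poisson case. For $u$ above a constant, $m=\lfloor c\ell(u)\rfloor\ge1$ thus satisfies $(mA_m)^{2d}\le n$, and the claim follows. For the remaining values of $u$, take $m=1$.
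\end{proof}

\begin{proof}[Proof of Corollary \ref{formula}]
Put $\Delta_{n,l}=\sum_\bk\min\{w_lf_{\bt_l}(\bk),\bar f(\bk)/n\}$. Then $\max_l\Delta_{n,l}\le\Delta_n\le m\max_l\Delta_{n,l}$. Let $\Psi_l(s)$ be the expression in braces in the corollary.

We have $\sum_k\bar f(k)=\infty$, since otherwise dominated convergence as $\theta\to R$ would contradict $\sum_kf_\theta(k)=1$. Hence $\Lambda_\theta(s)\to\infty$ as $s\to1$, uniformly in $\theta\in[\delta,a]$. Because $d\ge c\log n$, the minimizer $s$ of $\Psi_l$ is at most a constant $s_0<1$.

Let $\xi=\log(\bar f/(nw_lf_{\bt_l}))$. Under the product pmf proportional to $f_{\bt_l}^{1-s}\bar f^s$,
\[
\Delta_{n,l}=e^{\Psi_l(s)}\,\E\min\{e^{-s\xi},e^{(1-s)\xi}\}.
\]
By Lemma \ref{basic}, the variance of $\xi$ is at most $Cd$. Its mean $\Psi_l'(s)$ is zero if $s>0$ and non-negative if $s=0$. By Chebyshev's inequality, the last expectation lies between $\frac12e^{-C\sqrt d}$ and $1$. This proves the formula for $\log\Delta_n$.

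Jensen's inequality gives $\Lambda_\theta(s)\ge sf_\theta(0)\log(1/f_\theta(0))\ge cs$ on $[\delta,a]$. An atom with $w_l\ge1/m$ therefore shows that $\Delta_n\ge n^{-1+c}$. So the term $1/n$ in Theorem \ref{exact} is negligible.
\end{proof}

\begin{proof}[Proof of Lemma \ref{split}]
Let $F_\theta(r)=\sum_{k\ge r}f_\theta(k)$, which is non-decreasing in $\theta$, and let $N_r(\bk)=\card\{j:k_j\ge r\}$. Fix $a'\in(a,R)$ and $\beta=1/(3\lambda)$, so that $n\ge e^{3\beta d}$. We choose constants in the following order.
\begin{itemize}
\item By Lemma \ref{basic} applied to $a'$, there is $r_0\ge1$ with $f_\theta(k)\le\bar f(k)/e$ for $\theta\le a'$ and $k\ge r_0$.
\item Since $\card\{|\bk|\le\zeta d\}\le(z^{-\zeta}/(1-z))^d$ for $z\in(0,1)$, there is $\zeta>0$ for which this cardinality is at most $e^{\beta d}$ for all $d$.
\item Since $\mu(\theta)\to0$ as $\theta\to0$, there is $A_0\ge1$ with $\mu(\theta)\le\zeta/4+A_0F_\theta(r_0)$ on $[0,a]$. Put $\eta=\zeta/(4A_0)$.
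\item Since $F_a(r)/F_{a'}(r)\le(a/a')^rb(a')/b(a)$, there is $r_1$ with $p_1:=F_a(r_1)\le\eta F_{a'}(r_1)/6$.
\end{itemize}
Let $\Theta_1$ consist of the $\bt$ with at most $\eta d$ coordinates above $a'$. With $D_0=\mu(a)+1$, put $E=E_1\cup E_2$, where
\begin{gather*}
E_0=\{|\bk|\le D_0d,\ N_{r_1}\le2p_1d\},\\
E_1=E_0\cap\{N_{r_0}\ge2\eta d,\ \pi_0\ge e^{-(D_0+2)d}\},\qquad E_2=E_0\cap\{\pi_0\ge e^{-2\beta d}\}.
\end{gather*}

\emph{Property 1.} Given $\bt\in[0,a]^d$, the coordinates are independent with uniformly exponential tails. By Bernstein's inequality, both $E_0^c$ and $\{|\bk|-A_0N_{r_0}>\zeta d/2\}$ have probability at most $Ce^{-cd}$. Every other point outside $E$ lies in $E_0$ and satisfies either $\pi_0<e^{-(D_0+2)d}$, or both $|\bk|\le\zeta d$ and $\pi_0<e^{-2\beta d}$. Since $\card E_0\le2^{(D_0+1)d}$, these points have total mass at most $e^{-d}+e^{-\beta d}$.

\emph{Property 2.} If $\bt\in\Theta_1$ and $\bk\in E_1$, at least $\eta d$ coordinates satisfy $\theta_j\le a'$ and $k_j\ge r_0$. Hence $f_\bt(\bk)\le e^{-\eta d}\bar f(\bk)$. On $E_2$, we have $f_\bt\le1\le ne^{-\beta d}\pi_0$.

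\emph{Property 3.} Let $\kappa=p_1/(2D_0+2)$. By Lemma \ref{basic}, $\T$ splits into a fixed number of intervals $I$ such that $U_I=\sup_{\theta\in I}f_\theta$ satisfies $\sum_ke^{-\kappa k}(U_I(k)-f_\theta(k))\le\kappa$ for all $\theta\in I$. For each cell $I_1\times\dots\times I_d$ containing some $\bt\notin\Theta_1$, take $U(\bk)=\prod_jU_{I_j}(k_j)$. Since $\sum_jF_{\theta_j}(r_1)\ge6p_1d$,
\begin{align*}
\sum_{\bk\in E_0}U(\bk)&\le e^{(\kappa D_0+2p_1)d}\prod_j\sum_kU_{I_j}(k)e^{-\kappa k-\I_{\{k\ge r_1\}}}\\
&\le e^{(\kappa D_0+2p_1)d}\prod_j\big(1-F_{\theta_j}(r_1)/2+\kappa\big)\le e^{-p_1d/2}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Corollary \ref{worst}]
For $X\sim p\in\mathcal M_1$, put $\xi_p=\log(\bar f(X)/p(X))\ge0$. Its cumulant generating function is $\Lambda_p$. By Lemma \ref{basic} and dominated convergence, $\E\xi_p$ and $\Lambda_p(s)$ are continuous in the mixing distribution and in $s<1$, so the maxima defining $\Gamma$ and $\Lambda$ exist. Unless $p$ is the point mass at zero, it has full support and $\bar f(k)/p(k)\to\infty$, so $\xi_p$ is non-degenerate. Also $\E e^{3\xi_p/4}\le C$. Jensen's inequality and a Taylor expansion give
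\begin{equation}\label{quad}
s\Gamma\le\Lambda(s)\le s\Gamma+Cs^2\quad(0\le s\le1/2),\qquad\Lambda(1/2)>\Gamma/2 .
\end{equation}

Under any $\pi_0\in\mathcal M_d$, the conditional law of a coordinate given the preceding ones belongs to $\mathcal M_1$. Successive conditioning yields $\pi_0[(\bar f/\pi_0)^s]\le e^{d\Lambda(s)}$, and therefore
\begin{equation}\label{chern}
\pi_0(\rho>1/K)\le(K/n)^se^{d\Lambda(s)}.
\end{equation}

\emph{Part 1.} For sufficiency, use Theorem \ref{uniform} along subsequences with bounded $d$. Along those with $d\to\infty$, combine Theorem \ref{general}, \eqref{quad} and \eqref{chern} with $s=1/(2\sqrt d)$.

For the other two claims, it suffices to consider sequences on which the ratio is bounded above, so that $d\to\infty$. We may replace $d$ by $\min\{d,\lfloor2\log n/\Gamma\rfloor\}$. Indeed, if the remaining coordinates are identically zero, the marginal of $\hp$ on the retained coordinates is an MLE, and taking marginals does not increase $h$. Now take $\pi_0=p^{\otimes d}$, where $p$ attains $\Gamma$. Then $\log(n\rho(\mathbf X_1))$ is a sum of $d$ independent copies of $\xi_p$. By the central limit theorem, $\pi_0(\rho>6)$ stays bounded away from zero. If the ratio tends to $-\infty$, then $\pi_0(\rho\le d)\to0$. Both claims follow from Theorem \ref{general}.

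\emph{Part 2.} By \eqref{quad}, $0<\alpha^*(\lambda)\le(1-\lambda\Gamma)/2$ for $\lambda<1/\Gamma$. Let $c$ be the constant of Theorem \ref{general} for the range $d\le\log n/\Gamma$. Choose $\lambda_0<1/\Gamma$ such that
\[
(1-\lambda_0\Gamma)/2<c\lambda_0\qquad\text{and}\qquad\lambda_0\Lambda(1/2)>1/2 .
\]
For $\lambda\in(\lambda_0,1/\Gamma)$, the remainder in Theorem \ref{general} is polynomially smaller than $n^{-\alpha^*(\lambda)}$. The upper bound thus follows from \eqref{chern}.

The function $s-\lambda\Lambda_p(s)$ is continuous on the compact convex set $[0,1/2]\times\mathcal M_1$, concave in $s$ and convex in $p$. It therefore has a saddle point $(s,p)$, with value $\alpha^*(\lambda)$; see \cite{Sion}. Since this value is positive, our choice of $\lambda_0$ forces $0<s<1/2$. Hence $\Lambda_p'(s)=1/\lambda$, and $\xi_p$ is non-degenerate. Its Cram\'er rate function is continuous at $1/\lambda$, where it equals $s/\lambda-\Lambda_p(s)=\alpha^*(\lambda)/\lambda$. For $\pi_0=p^{\otimes d}$, Cram\'er's theorem gives $\pi_0(\rho>6)=n^{-\alpha^*(\lambda)+o(1)}$. Theorem \ref{general} completes the proof.
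\end{proof}

\begin{thebibliography}{99}
\bibitem{BBW} F. Balabdaoui, H. Besdziek and Y. Wang. Parametric convergence rate of a non-parametric estimator in multivariate mixtures of power series distributions under conditional independence. arXiv:2509.05452, 2025.
\bibitem{BBW1} F. Balabdaoui, H. Besdziek and Y. Wang. Parametric convergence rate of some nonparametric estimators in mixtures of power series distributions. arXiv:2508.00163, 2025.
\bibitem{BM} G. Biroli and M. M\'ezard. Kernel density estimators in large dimensions. arXiv:2408.05807, 2024.
\bibitem{Bou} O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math. Acad. Sci. Paris} 334, 495--500, 2002.
\bibitem{HMQ} Y. Han, U. Mart\'inez Le\'on and J. Qian. Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models. arXiv:2612.29396, 2026.
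\bibitem{JPW} S. Jana, Y. Polyanskiy and Y. Wu. Optimal empirical Bayes estimation for the Poisson model via minimum-distance methods. arXiv:2209.01328, 2022.
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{Lin} B. G. Lindsay. The geometry of mixture likelihoods: a general theory. \emph{Ann. Statist.} 11, 86--94, 1983.
\bibitem{Lin89} B. G. Lindsay. Moment matrices: applications in mixtures. \emph{Ann. Statist.} 17, 722--740, 1989.
\bibitem{PW} Y. Polyanskiy and Y. Wu. Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943, 2021.
\bibitem{SG} S. Saha and A. Guntuboyina. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. \emph{Ann. Statist.} 48, 738--762, 2020.
\bibitem{Sht} Yu. M. Shtarkov. Universal sequential coding of single messages. \emph{Probl. Inf. Transm.} 23, 175--186, 1987.
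\bibitem{Sion} M. Sion. On general minimax theorems. \emph{Pacific J. Math.} 8, 171--176, 1958.
\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{vdG} S. van de Geer. \emph{Empirical Processes in M-Estimation}. Cambridge University Press, 2000.
\bibitem{WL} X. Wang and Z. Li. Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728, 2026.
\bibitem{WY} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 1981--2007, 2020.
\bibitem{ZV} Y. Zhang and S. Volgushev. Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087, 2026.
\end{thebibliography}

\end{document}
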